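# BATCHED (1+ε)-APPROXIMATE $W_p$ OPTIMAL TRANSPORT IN MATRIX MULTIPLICATION TIME, FOR EVERY FIXED FINITE $p$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $(X,\mathsf d)$ be an arbitrary metric space on $n$ points, and suppose that many pairs of distributions on $X$ must be compared. Solving one pair exactly takes $n^{2+o(1)}$ time. Agarwal, Chubet, Raghvendra and Yao reduce this to about $n^{1+1/k}$ per pair at the price of an $O(k)$-approximation. We remove this trade-off for large batches. Fix $p\in[1,\infty)$ and $\varepsilon,\delta>0$, and assume that the spread of $X$ and the denominators of the masses are quasi-polynomial. We give a randomized algorithm that computes $(1+\varepsilon)$-approximate $W_p$ transport plans for $n^\kappa$ pairs in $O(n^{\omega(1,1,\kappa)+\delta})$ total time, essentially the cost of one $n\times n\times n^\kappa$ matrix product. The time per pair is $O(n^{1.38})$ for a batch of $n$ pairs, and $O(n^{1+\delta})$ for a sufficiently large polynomial batch. For $p>1$ and small $\varepsilon$, the exponent is optimal unless triangle detection is faster than matrix multiplication. In the same range, answering the pairs online in truly subquadratic amortized time is equivalent to refuting the online matrix-vector conjecture. The algorithm also reduces a single $W_p$ instance in any metric to offline nearest-neighbor search, with $n^\delta$ overhead.

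## 1 INTRODUCTION

Let $(X,\mathsf d)$ be a metric space with $|X|=n$, and let $\mu,\nu$ be probability distributions on $X$. A *transport plan* is a function $\sigma\colon X\times X\to\mathbb R_{\ge0}$ with marginals $\mu$ and $\nu$. For $p\in[1,\infty)$, put

$$w_p(\sigma)=\Big(\sum_{a,b}\sigma(a,b)\,\mathsf d(a,b)^p\Big)^{1/p},\qquad W_p(\mu,\nu)=\min_\sigma w_p(\sigma).$$

A plan is *$\rho$-approximate* if $w_p(\sigma)\le\rho\,W_p(\mu,\nu)$. Plans are represented by their nonzero entries.

**Throughout the paper**, nonzero distances lie in $[1,\Delta]$, the masses of each pair have a common denominator at most $U$, and $\Delta,U\le2^{\mathrm{polylog}\,n}$. High probability means $1-n^{-a}$ for any desired constant $a$. The notation $\tilde O$ hides polylogarithmic factors.

In many uses of optimal transport (OT), the ground metric stays fixed while the distributions change. Documents are compared as histograms over one vocabulary (Kusner et al. (2015)), and images as histograms over one set of features. The relevant measure is then the time per pair. A minimum-cost flow computation solves a pair exactly in $n^{2+o(1)}$ time (Chen et al. (2022)), but it processes the whole distance matrix again for every pair.

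Agarwal et al. (2026), improving on the $O(\log n)$-approximation of Lahn et al. (2025), study this *query model*. They replace the costs $\mathsf d^p$ by a sparse directed spanner built from clusters. A query then takes $n^{3/2+o(1)}$ time for a $(4+\varepsilon)$-approximation, or $n^{1+1/k+o(1)}$ time for an $O(k)$-approximation. No fixed sparse replacement can give high accuracy. Indeed, any bipartite graph can be encoded by giving edges length $1$, non-edges length $3$, and pairs on the same side length $2$. Preserving distances within a factor below $3$ therefore takes $\Omega(n^2)$ bits.

Other approaches need weaker guarantees or more structure. Cuturi (2013) observed that Sinkhorn iterations for many pairs can be run together as matrix products, but the resulting error is additive. For $p=1$, a crude relative approximation can be boosted to $1+\varepsilon$ (Sherman (2017); Becker et al. (2017)), using the fact that $W_1$ is a norm of $\mu-\nu$. Beretta et al. (2025) reduce $(1+\varepsilon)$-approximate $W_1$ over $\ell_1$ and $\ell_2$ to the closest-pair problem. For general metrics and general $p$, Andoni et al. (2026) build spanners from about $n^{1/k}$ calls to an offline nearest-neighbor algorithm. They obtain an $O(k^{2-1/p})$-approximation even when that algorithm is exact.

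**Our results.** We show that accuracy $1+\varepsilon$ and nearly linear amortized time can be achieved together, in every metric. Let $\omega(1,1,\kappa)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^\kappa$ matrix, and let $\omega=\omega(1,1,1)$.

**Theorem 1.1.** *Fix $p\in[1,\infty)$ and $\varepsilon,\delta,\kappa>0$. Given the distance matrix of an $n$-point metric and $\lceil n^\kappa\rceil$ pairs of distributions, $(1+\varepsilon)$-approximate $W_p$ plans for all the pairs can be computed in $O(n^{\omega(1,1,\kappa)+\delta})$ total time, with high probability.*

The bound includes all preprocessing, and the time per pair is truly subquadratic for every $\kappa>0$. Known matrix multiplication bounds (Vassilevska Williams et al. (2024); Lotti & Romani (1983)) give the following. The last row uses $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$.

| Method | Batch size | Factor | Time per pair |
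|---|---|---|---|
| Chen et al. (2022) | any | exact | $n^{2+o(1)}$ |
| Agarwal et al. (2026), after preprocessing | any | $4+\varepsilon$ | $n^{1.5+o(1)}$ |
| Agarwal et al. (2026), after preprocessing | any | $O(1/\delta)$ | $O(n^{1+\delta})$ |
| Theorem 1.1 | $n^{0.32}$ | $1+\varepsilon$ | $O(n^{1.69})$ |
| Theorem 1.1 | $n$ | $1+\varepsilon$ | $O(n^{1.38})$ |
| Theorem 1.1 | $n^{\kappa(\delta)}$ | $1+\varepsilon$ | $O(n^{1+\delta})$ |

Matrix multiplication is used only to answer proximity queries. Any faster way to answer them speeds up even a single instance.

**Theorem 1.2.** *Fix $p\in[1,\infty)$, $\varepsilon,\delta>0$ and $\eta\in[0,1]$. Suppose that a distance can be evaluated in time $\lambda$. Suppose also that, for any $S,T\subseteq X$, one can find a $(1+\eta)$-approximate nearest neighbor in $T$ for every point of $S$ in time $\lambda(|S|+|T|)$, with high probability. Then a $(1+\varepsilon)(1+\eta)^{\lceil4/\delta\rceil}$-approximate $W_p$ plan can be computed in $O(\lambda n^{1+\delta})$ time, with high probability.*

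For $p>1$ there is a matching conditional lower bound. Put $\rho_p=((1+2^p)/3)^{1/p}$, which exceeds $1$. For example, $\rho_2>1.29$.

**Theorem 1.3.** *Let $1<p<\infty$ and $1\le\rho<\rho_p$. Detecting a triangle in a tripartite graph with parts of sizes $n,n,q$ reduces, in $O(n^2+nq)$ time, to $\rho$-approximating $W_p$ for $q$ pairs of distributions on one metric with $2n+2$ points.*

We also identify what it would take to dispense with batching. The online matrix-vector (OMv) conjecture of Henzinger et al. (2015) concerns multiplying an $n\times n$ Boolean matrix by $n$ vectors that arrive one at a time. It asserts that no bounded-error algorithm does so in $O(n^{3-\gamma})$ total time, for any $\gamma>0$.

**Theorem 1.4.** *Fix $1<p<\infty$ and $1<\rho<\rho_p$. The OMv conjecture is false if and only if, for some $\gamma>0$, a sequence of $n$ online $W_p$ queries on any $n$-point metric can be $\rho$-approximated with high probability in $O(n^{3-\gamma})$ total time.*

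**Technique.** We solve the instance exactly on a spanner, find pairs whose true cost violates the dual solution, add some of them to the network, and repeat. The spanner bounds every violation by a constant factor. So it suffices that each pair be violated in only a small fraction of the rounds, since the average dual solution is then almost feasible.

This scheme descends from the constraint sampling of Clarkson (1995) and the matching algorithm of Assadi (2024). Assadi et al. (2025) combine it with a spanner for streaming shortest paths. Those algorithms scan all constraints in every round, which we cannot afford. Two observations replace the scan.

1. Within one cluster, only points whose dual weight is close to the maximum can take part in a violation. The significant violations are therefore covered by a *constant* number of combinatorial rectangles, however widely the dual weights range.
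2. In a fixed random hierarchy of blocks, a rectangle that contains no cheap pair inside the children of a block contains few cheap pairs inside the block itself. These few pairs can be listed by proximity queries. Each violation moves a pair up one level, and the hierarchy has constant depth.

The clusters and blocks do not depend on the distributions. Every pair in a batch therefore multiplies the same matrices in the same order.

**Scope.** Unlike Agarwal et al. (2026), we do not cover $p=\infty$, because our number of rounds is exponential in $p$. The algorithm relies on fast matrix multiplication and almost-linear-time flow algorithms, and we make no claim about practical performance.

## 2 CLUSTERS, BLOCKS AND PROXIMITY QUERIES

Assume $\varepsilon,\delta\le1$, and set

$$h=\lceil4/\delta\rceil,\qquad s=\max\{10,\lceil n^{1/h}\rceil\},\qquad c(a,b)=\mathsf d(a,b)^p/\varepsilon .$$

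Every nonzero cost is at least $1/\varepsilon$, so $\lceil c(a,b)\rceil\le(1+\varepsilon)c(a,b)$ for all $a,b$. Hidden constants, including exponents of logarithms, may depend on the fixed parameters.

We regard $(a,b)\in X\times X$ as an edge between a *row* $a$ and a *column* $b$, taken from two disjoint copies of $X$. A *rectangle* is a set $S\times T$, and its *size* is $|S|+|T|$. A pair is *$\theta$-cheap* if its cost is at most $\theta$. A rectangle is *$\theta$-sparse* if each of its subrectangles $S'\times T'$ contains at most $s(|S'|+|T'|)$ pairs that are $\theta$-cheap.

**Clusters.** We use essentially the clusters of Agarwal et al. (2026), which we obtain from the distance oracle of Thorup & Zwick (2005).

**Lemma 2.1.** *Let $H$ be a weighted graph on $X$ with $m$ edges such that $\mathsf d\le\mathsf d_H\le\xi\,\mathsf d$ for a constant $\xi$. Put $\Gamma=2(8h\xi)^p$. With high probability, in $\tilde O(mn^{1/h})$ time one can construct a family $\mathcal C$ of subsets of $X$, with positive integer prices $\pi_C$, such that:*

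*(i) $c(a,b)\le\pi_C$ whenever $a,b\in C$;*

*(ii) every pair $a\ne b$ lies in some $C\in\mathcal C$ with $\pi_C\le\Gamma c(a,b)$;*

*(iii) $Z:=\sum_{C\in\mathcal C}|C|=\tilde O(n^{1+1/h})$.*

*Proof.* In $\tilde O(mn^{1/h})$ expected time, the Thorup–Zwick algorithm computes sets $B(x)\subseteq X$ of total size $O(hn^{1+1/h})$, together with $\mathsf d_H(x,v)$ for all $v\in B(x)$. Any two points $a,b$ have some $v\in B(a)\cap B(b)$ with

$$\mathsf d_H(a,v)+\mathsf d_H(v,b)\le(2h-1)\,\mathsf d_H(a,b).$$

Restarting slow runs makes the time bound hold with high probability.

For $v\in X$ and $0\le i\le\lceil\log_2(2h\xi\Delta)\rceil$, form the cluster $\{x: v\in B(x),\ \mathsf d_H(x,v)\le2^i\}$ and give it price $\lceil2^{(i+1)p}/\varepsilon\rceil$. Discard empty clusters. The triangle inequality gives (i), and the bound on the sets $B(x)$ gives (iii). For (ii), take $v$ as above and the least $i$ with $2^i\ge2h\xi\,\mathsf d(a,b)$. This cluster contains $a$ and $b$, and $2^{i+1}\le8h\xi\,\mathsf d(a,b)$. □

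To each cluster we attach a constant number of *thresholds*,

$$\Theta_C=\{(1+\varepsilon)^j\pi_C/\Gamma:\ 0\le j\le\lceil\log_{1+\varepsilon}\Gamma\rceil\}.$$

**Blocks.** For each $C\in\mathcal C$ we build a tree of rectangles, called *blocks*. The root is $C\times C$ and has depth $0$. Let $t$ be a sufficiently large constant multiple of $\log n$.

To obtain the children of a block of depth less than $h$, repeat the following $t$ times independently. Give each of its rows and each of its columns an independent uniform color in $\{1,\dots,s\}$. For each color, the rows and columns of that color form a child. Children with no rows or no columns are discarded.

The blocks of any one depth, over all clusters, have total size at most $2t^hZ=\tilde O(Z)$. A pair in $C\times C$ lies in $(t/s)^h\le t^h/n$ blocks of depth $h$ of its tree, in expectation. Hence the blocks of depth $h$ contain at most $t^hZ$ pairs in expectation. We repeat the construction until they contain at most $2t^hZ$ pairs. This conditioning at most doubles the probability of any bad event.

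**Lemma 2.2.** *Fix a block $Q$ of depth less than $h$ and a number $\theta$. With probability $1-O(n^2\,0.9^{t/2})$ over the colorings of $Q$, the following holds for all rectangles $R\subseteq Q$ simultaneously. If no $\theta$-cheap pair of $R$ lies in a child of $Q$, then $R$ is $\theta$-sparse.*

*Proof.* Suppose that $R$ is not $\theta$-sparse. Take a subrectangle with too many $\theta$-cheap pairs, and repeatedly delete a row or column that lies in fewer than $s$ of them. This leaves a nonempty rectangle in which every row and column lies in at least $s$ cheap pairs. Call such a rectangle a *core*. It suffices to show that every core in $Q$ has a cheap pair inside a child. By symmetry, consider cores $S\times T$ with $|S|\ge|T|$.

In one repetition, a given set of $s$ columns receives at most $s/10$ colors with probability at most $2^s10^{-s}=5^{-s}$. The probability that some set of $s$ columns does so in at least $t/2$ repetitions is at most

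$$n^s\,2^t\,5^{-st/2}\le(n2^{-t})^s,$$

where we used $s\ge10$. Fix column colorings for which no such set exists.

Now fix a core with $|S|=r$. For each of its rows, the cheap neighbors in $T$ carry more than $s/10$ colors in at least $t/2$ repetitions. The row colors are still independent and uniform. So the probability that no cheap pair of the core is ever monochromatic is at most $0.9^{rt/2}$. There are at most $(n+1)^{2r}$ choices of $S$ and $T$ with $|T|\le|S|=r$. Summing over $r\ge1$ proves the lemma. □

### 2.1 Proximity Queries

Fix $g\ge1$. A *proximity query* $\mathrm{Near}(S,T,\theta)$ returns, for each $a\in S$, either a point $b\in T$ with $c(a,b)\le g\theta$ or the symbol $\bot$. It may return $\bot$ only if no $b\in T$ has $c(a,b)\le\theta$. Otherwise its choices are arbitrary. We use $g=1$ for Theorems 1.1 and 1.4, and $g=(1+\eta)^p$ for Theorem 1.2.

The next lemma combines peeling with a standard group-testing family.

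**Lemma 2.3.** *Suppose that $S\times T$ is $g\theta$-sparse. Using $\tilde O(s^2)$ proximity queries between subsets of $S$ and $T$, and $\tilde O(s^2(|S|+|T|))$ further time, one can list at most $s(|S|+|T|)$ pairs that include every $\theta$-cheap pair of $S\times T$.*

*Proof.* Number the points $1,\dots,n$. Let $\mathcal F$ consist of all residue classes modulo each of the first $\lfloor4s\log_2n\rfloor+1$ primes, so that $|\mathcal F|=\tilde O(s^2)$. If $|W|\le4s$ and $b\notin W$, then one of these primes divides none of the differences $b-w$ with $w\in W$. Hence some $F\in\mathcal F$ contains $b$ and misses $W$.

We proceed in phases. In a phase, call $\mathrm{Near}(S,T\cap F,\theta)$ and $\mathrm{Near}(T,S\cap F,\theta)$ for every $F\in\mathcal F$. Let $W(x)$ be the set of points returned for the row or column $x$. Record all the returned pairs. Then delete every $x$ with $|W(x)|\le4s$.

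If $x$ is deleted, then $W(x)$ contains every $\theta$-cheap neighbor $b$ of $x$ that was present at the start of the phase. Otherwise some $F$ would contain $b$ and miss $W(x)$. But the call for that $F$ must return a point of $F$ for $x$, a contradiction. Thus each $\theta$-cheap pair has been recorded by the time its first endpoint is deleted.

All returned pairs are $g\theta$-cheap, which gives the bound on their number. By sparsity, the average degree in the remaining graph of $g\theta$-cheap pairs is at most $2s$. Each phase therefore deletes at least half of the remaining rows and columns, and $\lceil\log_2 2n\rceil+1$ phases suffice. □

From now on we assume that the conclusion of Lemma 2.2 holds at threshold $g^{j+1}\theta$, for every cluster $C$, every $\theta\in\Theta_C$ and every block of $C$ of depth $j<h$. There are polynomially many such events, so this holds with high probability. The assumption does not involve the distributions.

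## 3 ALGORITHMS FOR $W_p$

We first give an algorithm for one pair $(\mu,\nu)$ in terms of proximity queries. We then implement these queries in three ways.

### 3.1 Minimum-Cost Flow with Rectangle Refinement

**The network.** We maintain a growing set $E\subseteq X\times X$. Initially it consists of the pairs $(a,a)$ and all pairs in blocks of depth $h$.

The network $G(E)$ has a node of supply $\mu(a)$ for each row $a$, a node of demand $\nu(b)$ for each column $b$, and a hub $v_C$ for each cluster. Its arcs are uncapacitated:

(i) $a\to v_C$ of cost $\pi_C$ and $v_C\to b$ of cost $0$, for all $a,b\in C$;

(ii) $a\to b$ of cost $\lceil c(a,b)\rceil$, for all $(a,b)\in E$.

The arcs of type (i) form the directed spanner of Agarwal et al. (2026), with the two Steiner vertices of each cluster merged.

A feasible flow exists by Lemma 2.1(ii). Greedily pairing the incoming and outgoing flow at each hub turns a flow into a plan in linear time. By Lemma 2.1(i), the $c$-cost of this plan is at most the cost of the flow.

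After scaling the masses to integers, we compute an optimal flow in $(Z+|E|)^{1+o(1)}$ time (Chen et al. (2022)). A negative-weight shortest-path computation in its residual graph takes near-linear time (Bernstein et al. (2022)) and gives optimal dual weights $y$ on the rows and columns. They satisfy

$$y(a)+y(b)\le\pi_C\qquad\text{for all } C\in\mathcal C \text{ and } (a,b)\in C\times C,\tag{1}$$

$$y(a)+y(b)\le(1+\varepsilon)\,c(a,b)\qquad\text{for all }(a,b)\in E.\tag{2}$$

The cost of the flow equals $\sum_a\mu(a)y(a)+\sum_b\nu(b)y(b)$.

**Violation rectangles.** Fix $C\in\mathcal C$ and $\theta\in\Theta_C$. Let $y_C$ be the largest dual weight of a row in $C$, and put

$$\theta^*=(1+\varepsilon)g^h\theta,\qquad u=\varepsilon\pi_C/\Gamma .$$

For $\ell=0,1,\dots,\lceil\Gamma/\varepsilon\rceil$, define the *violation rectangle*

$$V_\ell=\{a\in C:\ y(a)\ge y_C-\ell u\}\times\{b\in C:\ y(b)>\theta^*-y_C+\ell u\}.$$

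**Lemma 3.1.** *(i) No $V_\ell$ contains a $g^h\theta$-cheap pair of $E$.*

*(ii) Every $(a,b)\in C\times C$ with $y(a)+y(b)>\theta^*+u$ lies in some $V_\ell$.*

*Proof.* A pair in $V_\ell$ has $y(a)+y(b)>\theta^*$, so (i) follows from (2).

For (ii), apply (1) to $b$ and the row that attains $y_C$. This gives $y(b)\le\pi_C-y_C$. Since $y(a)+y(b)>0$, we obtain $y_C-y(a)<\pi_C$. Thus $\ell=\lceil(y_C-y(a))/u\rceil$ is in the allowed range. For this $\ell$ we have $y(a)\ge y_C-\ell u$ and

$$\theta^*-y_C+\ell u<\theta^*-y(a)+u<y(b).\qquad\square$$

**The algorithm.** For fixed $(C,\theta)$, a *rectangle of order $i$* is an intersection of $i$ violation rectangles of $(C,\theta)$ that come from $i$ distinct rounds. The rectangle of order $0$ is $C\times C$.

We run $I=\lceil h\Gamma/\varepsilon\rceil$ rounds, each with two steps.

1. Compute an optimal flow and dual weights in $G(E)$. Form the violation rectangles of every $(C,\theta)$.
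2. For every $(C,\theta)$, consider each violation rectangle $V$ of this round, each rectangle $R$ of order $i<h$ formed from earlier rounds, and each block $Q$ of $C$ of depth $j=h-i-1$. Apply Lemma 2.3 to $R\cap V\cap Q$ with threshold $g^j\theta$, and add the listed pairs to $E$.

We output the plan obtained from the last flow.

**Lemma 3.2.** *Every application of Lemma 2.3 satisfies its hypothesis. Moreover, the following holds initially and after every round, for all $(C,\theta)$ and $0\le i\le h$. If $R$ is a rectangle of order $i$ formed from completed rounds, and $Q$ is a block of $C$ of depth $h-i$, then $E$ contains every $g^{h-i}\theta$-cheap pair of $R\cap Q$.*

*Proof.* Initially only order $0$ occurs, and $E$ contains all pairs in blocks of depth $h$.

Assume that the statement holds at the start of a round, and let $R,V,Q,i,j$ be as in Step 2. The children of $Q$ have depth $j+1=h-i$. So every $g^{j+1}\theta$-cheap pair of $R$ that lies in a child of $Q$ was in $E$ when Step 1 was run. By Lemma 3.1(i), no such pair lies in $V$.

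Lemma 2.2 now shows that $R\cap V\cap Q$ is $g^{j+1}\theta$-sparse. This is the hypothesis of Lemma 2.3 at threshold $g^j\theta$, so all its $g^j\theta$-cheap pairs are added to $E$. Every new rectangle of order $i+1$ has the form $R\cap V$. The statement therefore holds at the end of the round. □

**Lemma 3.3.** *The output plan has $c$-cost at most $(1+5\varepsilon)g^h$ times the optimum.*

*Proof.* Let $\bar y$ be the average of the dual weights over the $I$ rounds. We claim that

$$\bar y(a)+\bar y(b)\le(1+5\varepsilon)g^h\,c(a,b)\qquad\text{for all }(a,b)\in X\times X.\tag{3}$$

For $a=b$ this follows from (2). Otherwise write $c=c(a,b)$, and choose $C$ by Lemma 2.1(ii), so that $\pi_C/\Gamma\le c\le\pi_C$. Choose $\theta\in\Theta_C$ with $c\le\theta\le(1+\varepsilon)c$.

The pair $(a,b)$ lies in a violation rectangle of $(C,\theta)$ in at most $h$ rounds. Indeed, after $h$ such rounds it lies in a rectangle of order $h$. Lemma 3.2, applied to the root block, then puts it in $E$. By Lemma 3.1(i), it lies in no later violation rectangle of $(C,\theta)$.

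In these exceptional rounds, (1) gives $y(a)+y(b)\le\Gamma c$. In every other round, Lemma 3.1(ii) gives

$$y(a)+y(b)\le\theta^*+u\le\big((1+\varepsilon)^2g^h+\varepsilon\big)c.$$

Since $h\Gamma/I\le\varepsilon$, the average is at most $((1+\varepsilon)^2g^h+2\varepsilon)c$. This proves (3).

The set $E$ only grows, so the cost of the last flow is at most the average cost of the $I$ flows. If $\sigma^*$ is an optimal plan, this average equals

$$\sum_a\mu(a)\bar y(a)+\sum_b\nu(b)\bar y(b)=\sum_{a,b}\sigma^*(a,b)\big(\bar y(a)+\bar y(b)\big).$$

The lemma follows from (3). □

Taking $p$-th roots and running the algorithm with $\varepsilon/5$ in place of $\varepsilon$, we obtain a $(1+\varepsilon)g^{h/p}$-approximate plan.

**Efficiency.** For one cluster, the number of choices of a threshold and a rectangle of order at most $h$ is $(h\Gamma/\varepsilon)^{O(h)}$, which is a constant. Each block therefore takes part in $O(1)$ applications of Lemma 2.3, and in $\tilde O(s^2)$ proximity queries. Let the *charge* of a query be the size of its block. The total charge is

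$$\tilde O(s^2Z)=\tilde O(n^{1+3/h}).\tag{4}$$

Also $|E|=\tilde O(sZ)$ at all times. Apart from proximity queries and distance evaluations, the algorithm thus takes $n^{1+3/h+o(1)}$ time. Note that $3/h\le3\delta/4$.

**A fixed schedule.** We index rectangles by their rounds and their values of $\ell$. We process every index, even when its rectangle is empty, and we always run all phases of Lemma 2.3. The block, the threshold and the direction (rows to columns, or the reverse) of each successive proximity query are then independent of $\mu$ and $\nu$. Only the sets $S$ and $T$ depend on the distributions.

### 3.2 Implementing the Proximity Queries

**From proximity queries to Boolean products.** Let $g=1$, and let $M$ be the Boolean matrix of $\theta$-cheap pairs of a block. We answer $\mathrm{Near}(S,T,\theta)$ by the usual witness method (Seidel (1995)).

For each $0\le j\le\lceil\log_2n\rceil$, draw $O(\log n)$ subsets $T'\subseteq T$, keeping each point with probability $2^{-j}$. For each bit position, multiply $M$ by the indicator vector of the points of $T'$ whose number has that bit set. A row with exactly one cheap neighbor in $T'$ reads off that neighbor's number from the results. With high probability, every row with a cheap neighbor in $T$ has exactly one in some $T'$. We check each candidate directly and discard the incorrect ones.

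A query therefore costs a fixed number $O(\log^3n)$ of Boolean products with $M$ or $M^{\mathsf T}$, plus time nearly linear in its charge.

*Proof of Theorem 1.1.* Apply Lemma 2.1 to the complete graph on $X$, and build the blocks. This takes $\tilde O(n^{2+1/h})$ time, which is within the bound because $\omega(1,1,\kappa)\ge2$.

Run the algorithm with $g=1$ on all $q=\lceil n^\kappa\rceil$ pairs in lockstep. Since the schedule is fixed, the $q$ executions always request products with the same matrix.

Put $e=\omega(1,1,\kappa)-\kappa\ge1$, and consider a block of size $m\le2n$. Pad its matrix to $m\times m$ and split the $q$ vectors into groups of $\lceil m^\kappa\rceil=O(q)$. Building the matrix and multiplying it by one group takes $O(m^{\omega(1,1,\kappa)+\delta/8})$ time. All $q$ products therefore take

$$O(q\,m^{e+\delta/8})=O(q\,m\,n^{e-1+\delta/8})$$

time. By (4), the total is $\tilde O(q\,n^{e+7\delta/8})=O(n^{\omega(1,1,\kappa)+\delta})$. The remaining work, $q\,n^{1+3/h+o(1)}$, is also within this bound. Lemma 3.3 and a union bound over the polynomially many randomized steps complete the proof. □

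*Proof of Theorem 1.2.* We use Theorem 1 of Andoni et al. (2026). Given a constant-factor offline nearest-neighbor algorithm with running time $\tau$ on $n$ points, it constructs a spanner of stretch $O(h)$ with $\tilde O(n^{1+1/(2h)})$ edges in $\tilde O(\tau n^{1/h})$ time, with high probability. Here $\tau=O(\lambda n)$. Applying Lemma 2.1 to this spanner takes $\tilde O(n^{1+3/(2h)})$ further time.

Set $g=(1+\eta)^p$. To answer $\mathrm{Near}(S,T,\theta)$, compute approximate nearest neighbors and replace each one of cost greater than $g\theta$ by $\bot$. By (4), these queries take $\tilde O(\lambda n^{1+3/h})$ time in total. Evaluating the costs of the pairs in $E$ takes $O(\lambda|E|)$ time. The approximation factor is $(1+\varepsilon)g^{h/p}=(1+\varepsilon)(1+\eta)^h$. □

*Proof of Theorem 1.4, "only if".* Suppose that $m$ online products with an $m\times m$ matrix take $O(m^{3-\gamma})$ time, where $0<\gamma\le1$. Taking the majority of $O(\log n)$ independent copies makes the answers correct with high probability.

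Build the clusters and blocks as for Theorem 1.1, with $\delta=\gamma/2$ and $\varepsilon\le\rho-1$. Keep one OMv structure for each block, threshold and direction that the schedule uses. For a block of size $m$, restart the structure after every $m$ vectors. Over $n$ transport queries it receives at least $n\ge m/2$ vectors. Its amortized cost per vector is thus $\tilde O(m^{2-\gamma})=\tilde O(mn^{1-\gamma})$. By (4), the total time is $O(n^{3-\gamma/2})$.

The vectors depend on earlier answers, but this is harmless because correct answers are unique. Once all other randomness is fixed, the vectors follow a fixed sequence until the first error. □

The converse and Theorem 1.3 are proved in Appendix A.

## A CONDITIONAL HARDNESS OF $W_p$ QUERIES

Let $M$ be a Boolean matrix with row set $A$ and column set $B$, each of size $n$. Form a graph on the four layers $\{x_0\},A,B,\{x_1\}$. Join $x_0$ to all of $A$, join $x_1$ to all of $B$, and join $a\in A$ to $b\in B$ when $M_{ab}=1$. Let $\mathsf d$ be the minimum of $3$ and the graph distance. This is a metric that can be written down in $O(n^2)$ time, and $\mathsf d(x_0,x_1)=3$.

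For $S\subseteq A$ and $T\subseteq B$, let $\mu$ be uniform on $\{x_0\}\cup S\cup T$, and let $\nu$ be uniform on $S\cup T\cup\{x_1\}$. Put $z=|S|+|T|+1$.

**Lemma A.1.** *If $M$ has a $1$ in $S\times T$, then $zW_p(\mu,\nu)^p\le3$. Otherwise $zW_p(\mu,\nu)^p\ge1+2^p$.*

*Proof.* Suppose that $M_{ab}=1$ with $a\in S$ and $b\in T$. Move $x_0$ to $a$, $a$ to $b$, and $b$ to $x_1$, and leave all other mass in place. This proves the first claim.

For the second, some optimal plan is a bijection between the two supports. Following it from $x_0$ gives a sequence of hops through $S\cup T$ that ends at $x_1$. Their lengths are positive integers with sum at least $3$. If all of them had length $1$, one would be an edge between $S$ and $T$. So some hop has length at least $2$. Since $r^p-r$ is nonnegative and nondecreasing for $r\ge1$, the $p$-th powers of the lengths sum to at least $3+(2^p-2)$. □

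For $\rho<\rho_p$, a $\rho$-approximation of $W_p(\mu,\nu)$ therefore decides whether $M$ has a $1$ in $S\times T$.

*Proof of Theorem 1.3.* Let $M$ be the adjacency matrix between the two parts of size $n$. For each vertex of the third part, ask the query in which $S$ and $T$ are its neighborhoods in the first two parts. The graph has a triangle exactly when one of these rectangles contains a $1$. □

*Proof of Theorem 1.4, "if".* By Lemma A.1, the assumed algorithm answers $n$ online Boolean vector-matrix-vector queries in $O(n^{3-\gamma})$ total time, with high probability. Henzinger et al. (2015, Theorem 2.4) show that such an algorithm refutes the OMv conjecture. □
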